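# A SHORT PROOF OF THE ERROR EXPONENTS FOR PAIRED-ONLY AUDITS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A paired-only audit stores XORs of noisy binary responses and discards the responses. Anonymous (2026) found an adaptive policy that is minimax at every horizon, and showed that its error exponent lies strictly between those of fixed designs and of records that keep one raw response. We give a shorter, self-contained proof of both statements. Optimality follows by exchanging two consecutive queries. Both bounds on the adaptive exponent come from a sum that follows one simple random walk and then switches to another. Switching at the last tie gives the upper bound on the risk. Switching after two thirds of the budget gives the lower bound by Jensen's inequality. No hitting-time transforms, Green functions, generating functions or complex analysis are needed.

## 1 INTRODUCTION

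An auditor tests a bit $\theta$ using informative responses, which are noisy copies of $\theta$, and controls, which are noisy copies of zero. If only differences between responses are stored, part of the budget must go to learning which way the record is oriented. Anonymous (2026), called the source paper below, determined this cost. With $\eta$ the noise rate, put

$$c=\tfrac12\log\frac{1-\eta}{\eta},\qquad \beta=\log\cosh c=-\log\big(2\sqrt{\eta(1-\eta)}\big).$$

The optimal error exponent is $\beta/2$ for fixed designs, $\beta-\log\cosh(c/3)$ for adaptive designs, and $\beta$ when one raw response is kept.

The adaptive case is the difficult one. The source paper identifies an optimal policy through a five-case recursion. It then solves for the discounted hitting and occupation kernels of a reflected walk, sums them over levels, and extracts coefficients from the dominant complex pole of the resulting series.

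Our proof uses the fact that, under a fair measure, each likelihood is a function of one simple random walk, whatever the policy does. The risk is governed by the smaller absolute value $D$ of the two walks. To reach a given $D$ under the optimal policy, one walk must first travel about $2D$, and the other must then travel $D$. These journeys occupy disjoint time intervals, so together they form one walk that travels about $3D$. This explains the constant $c/3$ and suggests both bounds.

Theorems 3 and 4 are the source paper's theorems with the same numbers, under the same hypotheses. Everything they require is proved here. Section 6 separates the borrowed ideas from the new steps.

## 2 THREE RECORDS AND TWO RANDOM WALKS

Fix $N\ge2$ and $0<\eta<1/2$. Query $t$ is a control ($q_t=0$) or informative ($q_t=1$), and at least one query must be a control. The raw responses are

$$X_t=\theta q_t\oplus E_t,\qquad E_1,\dots,E_N\overset{\rm iid}{\sim}\mathrm{Bern}(\eta).$$

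The record contains $X_u\oplus X_v$ for the edges $\{u,v\}$ of a graph on the acquired responses.

- A *fixed* design chooses the queries and the graph in advance.
- An *adaptive* design chooses queries and edges from previously released differences and an independent random seed.
- A *retained-reference* design has a connected record and also keeps one raw response. It may adapt.

Tests may randomize, and the risk of a test $\phi$ is $\max\{P_0(\phi=1),P_1(\phi=0)\}$. The three optimal risks are $R^\star_{\rm fix}(N)$, $R^\star_{\rm ad}(N)$ and $R^\star_{\rm keep}(N)$. A procedure that minimizes the average of its two errors, and makes them equal, is minimax.

**Masking replaces the graph.** Let $U$ be a hidden fair bit, independent of the noise and the seed, and set $\xi_t=(-1)^{X_t\oplus U}$. A *masked policy* chooses $q_t$ from the past, meaning the seed and $\xi_1,\dots,\xi_{t-1}$. Its test sees the seed and all the signs. Since $\xi_u\xi_v=(-1)^{X_u\oplus X_v}$, every paired-only procedure is a masked procedure, however it chooses its graph.

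Let $A_t$ and $B_t$ be the sums of the control signs and of the informative signs up to time $t$. Define

$$S_t=A_t+B_t,\qquad T_t=A_t-B_t,\qquad D=\min\{|S_N|,|T_N|\}=\big||A_N|-|B_N|\big|.$$

The *sign test* outputs $0$ if $A_NB_N>0$, outputs $1$ if $A_NB_N<0$, and otherwise tosses a fair coin. Any connected record suffices to run it. Indeed, $A_NB_N$ is a sum of products $\xi_u\xi_v$, and each is determined by the differences along a path.

Let $Q$ be the law under which the $\xi_t$ are independent fair signs, independent of the seed. If each $w_t\in\{\pm1\}$ is determined by the past, then conditioning step by step gives

$$\mathbb E_Q\exp\Big(\lambda\sum_{t=1}^N w_t\xi_t\Big)=\cosh^N\lambda. \tag{1}$$

The increments of $S$ and $T$ are $\xi_t$ and $(-1)^{q_t}\xi_t$, so each is a simple random walk under $Q$.

**Lemma 1** (One walk for each hypothesis). *For every masked policy, the laws of the seed and signs satisfy*

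$$\frac{dP_0}{dQ}=e^{-\beta N}\cosh(cS_N),\qquad \frac{dP_1}{dQ}=e^{-\beta N}\cosh(cT_N). \tag{2}$$

*The sign test minimizes the average error, and the minimum is*

$$\tfrac12e^{-\beta N}\,\mathbb E_Q\cosh(cD). \tag{3}$$

*Proof.* Put $\mu_t=(-1)^{U\oplus\theta q_t}$. Given $\theta$, $U$ and the past, $\xi_t$ takes the value $x$ with probability $e^{c\mu_tx}/(2\cosh c)$. The sum $\sum_t\mu_t\xi_t$ is $(-1)^US_N$ when $\theta=0$ and $(-1)^UT_N$ when $\theta=1$. Multiplying over $t$ and averaging over $U$ gives (2). Since $S_N^2-T_N^2=4A_NB_N$, the sign test selects the larger density. Its average error is half the integral of the smaller density, which is (3). □

## 3 THE OPTIMUM FOR FIXED DESIGNS AND A RETAINED REFERENCE

Let $e_n$ be the error of a majority vote on $n$ noisy copies of a bit, with fair ties and $e_0=1/2$. Relative to fair signs with sum $Y_n$, the two laws of these copies have densities $e^{-\beta n\pm cY_n}$. Majority selects the larger density and has equal errors, so it is minimax, and

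$$e_n=\tfrac12e^{-\beta n}\,\mathbb E\,e^{-c|Y_n|},\qquad b_n:=1-2e_n=e^{-\beta n}\,\mathbb E|\sinh(cY_n)|.$$

A most likely value of $Y_n$ has absolute value at most one and probability at least $1/(n+1)$. Hence

$$\frac{e^{-c}}{2(n+1)}\,e^{-\beta n}\le e_n\le\tfrac12e^{-\beta n}. \tag{4}$$

**Proposition 2** (The two comparison risks). *With $I$ informative queries and $K$ controls fixed in advance, the optimal risk over all graphs is $e_I+e_K-2e_Ie_K$. Also, $R^\star_{\rm keep}(N)=e_{N-1}$.*

*Proof.* For a fixed design, $A_N$ and $B_N$ are independent under $Q$, with the laws of $Y_K$ and $Y_I$. Since

$$\cosh(cD)=\cosh(cA_N)\cosh(cB_N)-|\sinh(cA_N)|\,|\sinh(cB_N)|,$$

the quantity (3) equals $(1-b_Ib_K)/2=e_I+e_K-2e_Ie_K$. The sign test on a connected graph attains it. Negating the informative signs exchanges $P_0$ and $P_1$ and reverses the test, so its two errors are equal.

A retained reference reveals every raw response, so one control and $N-1$ informative queries attain $e_{N-1}$. Conversely, any design with a control can be simulated from $N-1$ noisy copies of $\theta$, because control responses can be generated without knowing $\theta$. □

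**The best finite allocation.** The exact allocation is not needed below, but the source paper's concavity argument is brief in this notation. One step of the walk gives

$$b_{n+1}-b_n=e^{-\beta n}\tanh(c)\Pr(Y_n=0).$$

Thus $b_{2i}=b_{2i-1}$, and $i\mapsto b_{2i-1}$ is positive, increasing and concave for $i\ge1$. The product $b_Ib_K$ is therefore maximized by $I=2i-1$ and $K=2k-1$ with $i+k=\lfloor N/2\rfloor+1$ and $|i-k|\le1$. At odd $N$, the spare query may join either group.

## 4 AN OPTIMAL POLICY BY ONE EXCHANGE

The *less-certain-side policy* starts with a control. Afterwards it queries a control if $|A_t|<|B_t|$ and an informative response if $|B_t|<|A_t|$. Ties may be broken by any rule based on the released differences and the seed.

This is a paired-only policy. A star centered at the first response reveals $\xi_1(A_t,B_t)$, and hence both magnitudes. That pair starts at $(1,0)$ and is exactly the pair of counters used in the source paper.

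**Theorem 3** (Optimality at every horizon). *For all $N\ge2$ and $0<\eta<1/2$, the less-certain-side policy with the sign test attains $R^\star_{\rm ad}(N)$, which equals its average error (3). Neither the query rule nor the test uses $\eta$ or $N$.*

We show that it minimizes (3) among all masked policies and that its two errors are equal.

**Why the larger counter can wait.** For a function on $\mathbb Z^2$, let $L_1$ and $L_2$ average over a fair $\pm1$ step in the first and second coordinate. These operators commute and preserve inequalities. By backward induction, the least value of $\mathbb E_Q\cosh(cD)$ from counters $(a,b)$ with $n$ queries left is $f_n(a,b)$, where

$$f_0(a,b)=\cosh\big(c(|a|-|b|)\big),\qquad f_{n+1}=\min\{L_1f_n,L_2f_n\}.$$

Each $f_n$ is symmetric, and even in each coordinate. Both queries are therefore equally good when $|a|=|b|$. It remains to show that $L_2f_n(a,b)\ge L_1f_n(a,b)$ when $|a|<|b|$.

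For $n=0$, we have $b\ne0$, so the addition formula gives $L_2f_0=(\cosh c)f_0$ at $(a,b)$. Also $L_1f_0\le(\cosh c)f_0$, because $f_0$ is the minimum of the two functions $\cosh(c(a\pm b))$ and $L_1$ multiplies each by $\cosh c$.

For $n\ge1$, observe that $|a|\le|b\pm1|$. By induction, $f_n=L_1f_{n-1}$ at both points $(a,b\pm1)$. Therefore, at $(a,b)$,

$$L_2f_n=L_2L_1f_{n-1}=L_1L_2f_{n-1}\ge L_1f_n. \tag{5}$$

In words, after a query of the larger counter it is optimal to query the other one, whatever the answer. The two queries could thus have been made in the opposite order.

**Why the two errors agree.** Follow the pair $(|S_t|,|T_t|)$ under $Q$. If both entries are positive, then $|A_t|\ne|B_t|$, so the next query leaves $|S_t|+|T_t|=2\max\{|A_t|,|B_t|\}$ unchanged. The pair then moves by $\pm(1,-1)$ with equal probabilities. If one entry is zero, it becomes one, and the other entry $x$ becomes $|x\pm1|$ with equal probabilities, whichever query is made.

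These transitions and the initial state $(0,0)$ are symmetric in the two entries, so the final law is symmetric too. By (2), exchanging $|S_N|$ and $|T_N|$ exchanges the two densities, and it reverses the sign test. The two errors are therefore equal. □

**A check at five acquisitions.** The sorted magnitudes of the counters are $(0,1)$ after one query and $(1,1)$ after two. After four they are $(1,1)$, $(0,2)$ or $(2,2)$, so after five $D=1$ on every path. Formula (3) gives $R^\star_{\rm ad}(5)=\frac12(\cosh c)^{-4}=8\eta^2(1-\eta)^2$, matching the source paper's branch-by-branch calculation.

## 5 THE VALUE OF ADAPTATION FROM ONE SWITCH

**Theorem 4** (The three exponents). *For every $0<\eta<1/2$,*

$$\begin{aligned}
\lim_{N\to\infty}-\tfrac1N\log R^\star_{\rm fix}(N)&=\beta/2,\\
\lim_{N\to\infty}-\tfrac1N\log R^\star_{\rm ad}(N)&=\beta-\log\cosh(c/3),\\
\lim_{N\to\infty}-\tfrac1N\log R^\star_{\rm keep}(N)&=\beta,
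\end{aligned}$$

*and these three numbers are strictly increasing. More precisely, with $\kappa=c/3$, every $N\ge2$ satisfies*

$$\tfrac14e^{-\kappa(2+6\sqrt N)}\le\Big(\frac{\cosh c}{\cosh\kappa}\Big)^NR^\star_{\rm ad}(N)\le4e^{2\kappa}(N+1). \tag{6}$$

Since $\frac12e^{cD}\le\cosh(cD)\le e^{cD}$, formula (3) reduces (6) to two bounds on $\mathbb E_Qe^{cD}$.

**Upper bound: switch at the last tie.** Run the less-certain-side policy. Let $\tau$ be the last time in $\{0,\dots,N\}$ with $|A_\tau|=|B_\tau|$, and call this common value $h$. The next query, if there is one, leaves the larger magnitude at most $h+1$. No further tie occurs, so the larger counter is never queried again. Hence $D\le h+1$.

At time $\tau$, one of the walks $S,T$ is zero and the other has absolute value $2h$. If $T_\tau=0$, then

$$2D\le2+|S_\tau|,\qquad D\le|T_N|=|T_N-T_\tau|.$$

If $S_\tau=0$, the same holds with the walks exchanged. Adding the two inequalities shows that, on every path, $3D\le2+W$ for at least one of the $8(N+1)$ sums

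$$W=\pm S_s\pm(T_N-T_s)\quad\text{or}\quad W=\pm T_s\pm(S_N-S_s),\qquad 0\le s\le N.$$

In each sum the time $s$ and the two signs are deterministic, so (1) applies. Therefore

$$\mathbb E_Qe^{cD}\le e^{2\kappa}\sum_W\mathbb E_Qe^{\kappa W}=8(N+1)e^{2\kappa}\cosh^N\kappa. \tag{7}$$

**Lower bound: switch after two thirds of the budget.** Take any masked policy. We push $S$ upward for two thirds of the time and then push $T$ away from zero. In the last third, the policy can undo at most half of the drift given to $S$.

Put $r=\lfloor N/3\rfloor$ and $s=N-r$. Let $\sigma$ be the sign of $T_s$, with $\sigma=1$ at zero, and set

$$W=S_s+\sigma(T_N-T_s)=\sum_{t=1}^Nw_t\xi_t.$$

Here $w_t=1$ for $t\le s$ and $w_t=\sigma(-1)^{q_t}$ for $t>s$, so $w_t$ is determined by the past. Define a law $\widetilde Q$ by drawing $\xi_t=w_t$ with conditional probability $e^\kappa/(2\cosh\kappa)$, and $\xi_t=-w_t$ otherwise. With $m=\tanh\kappa$,

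$$\frac{d\widetilde Q}{dQ}=\frac{e^{\kappa W}}{\cosh^N\kappa},\qquad \mathbb E_{\widetilde Q}W=mN.$$

Under $\widetilde Q$, the variables $d_t=\xi_t-mw_t$ are martingale differences with variance at most one. Since $\sum_tw_t\ge s-r\ge r$ and $\sigma T_s\ge0$,

$$S_N\ge mr+\sum_{t\le N}d_t,\qquad \sigma T_N\ge mr+\sum_{t>s}w_td_t.$$

Each of these two martingale sums has second moment at most $N$, hence mean absolute value at most $\sqrt N$. As $D\ge\min\{S_N,\sigma T_N\}$, we get $\mathbb E_{\widetilde Q}D\ge mr-2\sqrt N$. Jensen's inequality and $3r\ge N-2$ now give

$$\mathbb E_Qe^{cD}=\cosh^N\!\kappa\;\mathbb E_{\widetilde Q}\,e^{\kappa(3D-W)}\ge e^{-\kappa(2+6\sqrt N)}\cosh^N\kappa. \tag{8}$$

Bounds (7) and (8) prove (6), and with it the adaptive limit.

**The other two limits and strictness.** Proposition 2 and (4) give the retained-reference limit. The optimal risk for a fixed allocation lies between $\max\{e_I,e_K\}$ and $e_I+e_K$. One group always has size at most $N/2$, and both can have size at least $\lfloor N/2\rfloor$. Thus (4) gives the limit $\beta/2$. Finally,

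$$\cosh3\kappa>\cosh2\kappa>\cosh^2\kappa>1,$$

so $0<\log\cosh\kappa<\beta/2$. □

## 6 RELATION TO EARLIER PROOFS

**The source paper.** The model, the policy, the exact risks and the three limits are due to Anonymous (2026). We also take from it the fair-measure identity (3), the recursion for $f_n$ with its commuting operators, and the simulation argument for a retained reference. The simplification consists of the following replacements.

| Step | Source paper | This note |
|---|---|---|
| Reduction | Virtual star, unequal latent prior, two cases for the first query | One fair mask |
| Optimal policy | Five-case recursion for $(L_1-L_2)f_n$ | The exchange (5) |
| Risk upper bound | Hitting transforms, occupation bounds, a double series | The last tie and a finite sum (7) |
| Risk lower bound | Exact Green function, analytic remainder, pole location, Cauchy's estimate | One tilt and Jensen's inequality (8) |

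**Feedback coding and controlled sensing.** The adaptive exponent equals $-\log\big(\eta^{1/3}(1-\eta)^{2/3}+\eta^{2/3}(1-\eta)^{1/3}\big)$. As the exponent for three messages over a binary symmetric channel with feedback, it goes back to Berlekamp (1964); see Burnashev & Yamamoto (2008, Eq. (3)) and the converse of Burnashev (2022). Nitinawarat et al. (2013, Section V) attain it in a three-hypothesis sensing problem. They track ordered disagreement counts along each path, which is a precedent for a pathwise bound such as the one behind (7).

The two phases in (8) are a probabilistic relative of Berlekamp's adversary, which shows that feedback codes cannot correct more than about a third of their symbols. Gupta et al. (2022, Appendix A.2) restate that argument. No theorem from this literature is used in our proof.

**Standard devices.** Averaging over a symmetry, as the mask does, is a usual tool in invariant testing (Lehmann & Romano, 2005). Exchanging adjacent actions is standard in stochastic scheduling (Ross, 1983). Tilting followed by Jensen's inequality is the classical route to large-deviation lower bounds (Dembo & Zeitouni, 1998). The masked experiment is the two-variable XOR case, without abstention, of the noisy testing games of Soloviev & Halpern (2020). What this note contributes is the particular exchange and the switched sums that let these devices settle the paired-only problem.

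## 7 INTERPRETATION AND SCOPE

The lower bound exhibits a way in which errors arise at the optimal rate. Evidence for one hypothesis accumulates during two thirds of the budget, and the other hypothesis gains comparable support during the rest. The argument applies to each policy directly, without using Theorem 3.

The prefactors in (6) are not claimed to be sharp. The upper bound is more explicit than the source paper's, which controls only the exponential rate. In the other direction, that paper's pole calculation yields a constant prefactor where ours yields $e^{-O(\sqrt N)}$. This refinement is not part of its theorem and does not affect the limits. We do not treat its appendix extensions to several alternatives or unequal noise rates.
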